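# Approximability of the robust transshipment problem under consistent flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Büsing, Koster, and Schmitz proved that robust transshipment under consistent flow constraints is weakly NP-hard on series-parallel digraphs and solvable in pseudo-polynomial time if the number of scenarios is constant. They left open the case in which this number is part of the input.

We show that this case is strongly NP-hard, even with a unique source and arc costs in $\{0,1\}$. Under the exponential time hypothesis, it cannot be approximated within $|\mathcal I|^{1/\log\log|\mathcal I|}$, where $|\mathcal I|$ is the input size. A factor linear in the number of arcs is achievable. For every constant number of scenarios, we give a fully polynomial-time approximation scheme whose exponent has the optimal order under the same hypothesis. For a unique source and single sinks, we give a pseudo-polynomial-time algorithm for any number of scenarios. Finally, on acyclic digraphs of treewidth two, even feasibility is NP-complete for three scenarios.

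## 1. Introduction

This paper concerns the *robust transshipment problem under consistent flow constraints* (RobT≡) of Büsing, Koster, and Schmitz [4]. The problem models transport that must partly be contracted before the demand is known. One integral flow is chosen for each demand scenario, these flows must agree on a given set of fixed arcs, and the cost of the most expensive scenario is minimized.

Two hardness theorems are proved in [4]. On acyclic digraphs, feasibility is strongly NP-complete. On series-parallel (SP) digraphs, the decision version is weakly NP-complete for two scenarios with a unique source and single sinks. For a constant number of scenarios, SP digraphs admit a pseudo-polynomial-time algorithm [3, 4]. The authors name two topics for further study: SP digraphs with the number of scenarios as part of the input, and digraphs of bounded treewidth.

Our main contribution strengthens the results on SP digraphs in both directions. First, if the number $K$ of scenarios is part of the input, the problem is strongly NP-hard and hard to approximate within almost polynomial factors, even with a unique source (Theorem 2). Second, for every $K$, feasibility can be decided and a $12|A|$-approximation can be computed in polynomial time, where $A$ is the arc set (Theorem 3). Third, for arbitrary sources and sinks, a $(1+\varepsilon)$-approximation can be computed in time $(|\mathcal I|/\varepsilon)^{O(K)}$ (Theorem 4). This is a fully polynomial-time approximation scheme (FPTAS) for constant $K$. Its exponent cannot be lowered to $o(K)$ under the exponential time hypothesis (ETH) (Theorem 5).

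Two further results delimit these statements. With a unique source and single sinks, the problem is solvable in pseudo-polynomial time for every $K$ (Theorem 6). Hence strong hardness requires giving up both the constant number of scenarios and the single sinks of [4, Theorem 2]. Moreover, no approximation guarantee extends to digraphs of treewidth two unless P = NP (Theorem 1).

The paper is organized in the following way. Section 2 reviews related work, and Section 3 fixes the notation. Section 4 treats acyclic digraphs of treewidth two. Section 5 treats SP digraphs, first in general and then in two special cases. Section 6 concludes.

## 2. Related work

Consistent flow constraints were introduced for capacitated networks in [3]. The closest work to ours is [4], which also solves several special cases on SP digraphs in polynomial time. Büsing and Schmitz [5] carry the concept over to selection, shortest path, and matching problems. Bodlaender et al. [2] study the related integer multicommodity flow problem on graphs of bounded width. We are not aware of earlier approximation results for the RobT≡ problem on SP digraphs.

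More is known for uncertain costs. With a constant number of scenarios, several min-max problems admit an FPTAS, obtained by rounding the costs in a dynamic program [1]. We use that step as well. It does not suffice here, because the flow values also have exponential range and must satisfy equations exactly. Majthoub Almoghrabi, Skutella, and Warode [12] round multiflows on SP digraphs. Like them, we track the flow through every component of the decomposition, but their commodities are coupled by total arc flows rather than by equalities.

For an unbounded number of scenarios, Goerigk, Kasperski, and Zieliński [9] reduce Set Cover to two-stage shortest path problems on SP graphs. Kasperski and Zieliński [11] amplify hardness gaps by substituting SP graphs into themselves, as do Carlson, Makarychev, and Mosenzon [6]. Our reduction combines these two ideas with an explicit disperser. For dispersers in gap amplification, see Zuckerman [16].

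## 3. Definition & notations

An instance $\mathcal I=(G,c,\boldsymbol b)$ consists of a digraph $G=(V,A)$ whose arcs are either *fixed* or *free*, costs $c:A\to\mathbb Z_{\ge0}$, and balances $b^\lambda:V\to\mathbb Z$ of sum zero for each scenario $\lambda\in\Lambda$. For $h:A\to\mathbb R$, let $\partial h(v)$ be the outflow minus the inflow at $v$.

**Definition 1 (RobT≡ problem [4]).** A *robust flow* $f$ consists of functions $f^\lambda:A\to\mathbb Z_{\ge0}$, $\lambda\in\Lambda$, that satisfy $\partial f^\lambda=b^\lambda$ and agree on every fixed arc. The task is to minimize $c(f)=\max_\lambda\sum_{a\in A}c(a)f^\lambda(a)$.

We denote the minimum by OPT. A *fractional* robust flow need not be integral. Vertices of positive and negative balance are *sources* and *sinks*. An instance has a *unique source* if the same vertex is the only source in all scenarios. It has *single sinks* if each scenario has exactly one sink.

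We write $m=|A|$, $K=|\Lambda|$, and $[n]=\{1,\dots,n\}$. The encoding length of the instance is $|\mathcal I|$, and $B$ is the largest total supply of a scenario. All our digraphs are acyclic, so each $f^\lambda$ decomposes into at most $B$ unit paths. In particular, all decision problems below belong to NP.

We regard $f(a)$ as a vector in $\mathbb R^\Lambda$. Inequalities and scalar functions apply to such vectors coordinatewise. We set $\operatorname{osc}(y)=\max_\lambda y^\lambda-\min_\lambda y^\lambda$ and call $y$ *constant* if $\operatorname{osc}(y)=0$. The all-ones vector is $\mathbf 1$.

An *SP digraph* with origin $o$ and target $q$ is either a single arc $(o,q)$ or a composition of two SP digraphs. A series composition identifies the first target with the second origin. A parallel composition identifies the two origins and the two targets. The compositions form a binary *SP tree*, which can be computed in polynomial time [15]. We call the $2m-1$ subgraphs represented in this tree *components*. The children of a component $H$ are $H_1$ and $H_2$. Its *inner vertices* are those other than its origin $o_H$ and its target $q_H$.

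A *through-flow* in $H$ is a function $h$ on the arcs of $H$, of arbitrary sign, with $\partial h=0$ at all inner vertices. It may be scalar or vector-valued. Its *value* $h_H$ is its outflow at $o_H$. It restricts to through-flows in the children, and

$$h_H=h_{H_1}=h_{H_2}\ \text{ (series)},\qquad h_H=h_{H_1}+h_{H_2}\ \text{ (parallel)}.\tag{1}$$

Induction on (1) gives the *path property*: a scalar through-flow of positive (negative) value is positive (negative) on all arcs of some $(o_H,q_H)$-path.

## 4. Complexity for acyclic digraphs of treewidth two

In this section, we show that feasibility is hard if the underlying graph is series-parallel but the arcs may be oriented differently. The proof uses an integral version of von Staudt's classical encoding of arithmetic by joins and intersections.

An *expression* describes a subset of $\mathbb Z^\Lambda$. It is built from *atoms* by intersections and Minkowski sums. An atom is either the diagonal $\Delta=\mathbb Z\mathbf 1$ or a *box*, that is, a product of possibly unbounded integer intervals containing $0$.

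Represent each occurrence of an atom by an arc, each intersection by a series composition, and each sum by a parallel composition. By (1), a vector $y$ belongs to the described set if and only if there is a through-flow $h$ of value $y$ such that every $h(a)$ lies in the atom of $a$. We call $h$ a *witness* for $y$.

**Lemma 1.** *Let an expression, a vector $y$, and an integer $\Gamma\ge1$ be given. Assume that $y$ has a witness with entries in $[-\Gamma,\Gamma]$ if it has a witness at all. In polynomial time, one can construct an instance on an acyclic digraph of treewidth at most two that is feasible if and only if $y$ has a witness. Its balances are $O(m\Gamma+\|y\|_\infty)$ in absolute value.*

*Proof.* Intersect every box with $[-\Gamma,\Gamma]^\Lambda$. Make each arc $a$ with atom $\Delta$ a fixed arc, and set $r(a)=\Gamma\mathbf 1$. Replace each arc $a=(v,w)$ with box $\{x:\ell\le x\le u\}$ by a new vertex $z_a$ and two free arcs $(v,z_a)$ and $(w,z_a)$. Set $r(v,z_a)=-\ell$ and $r(w,z_a)=u$. The balances are $\partial r$, increased by $y$ at $o$ and decreased by $y$ at $q$.

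The solutions of the balance equations correspond to the through-flows $h$ of value $y$. A fixed arc carries $h(a)+\Gamma\mathbf 1$, and the two arcs of a box carry $h(a)-\ell$ and $u-h(a)$. Thus every robust flow yields a witness, and every witness bounded by $\Gamma$ yields a robust flow.

The vertices $z_a$ have no outgoing arcs, so the digraph is acyclic. Its underlying graph is a subdivision of an SP graph and has treewidth at most two. ∎

**Theorem 1.** *On acyclic digraphs of treewidth at most two, feasibility of the RobT≡ problem is NP-complete for three scenarios. It is strongly NP-complete if the number of scenarios is part of the input.*

*Proof.* For $K=3$, we reduce from Subset Sum [8] with positive integers $s_1,\dots,s_n$ and target $T$. Let $E_i$ be the $i$-th coordinate axis of $\mathbb Z^3$, and let $N_i=\{y:y^i=0\}$. These sets are boxes. We have

$$R:=\Big(\big((\Delta+E_3)\cap N_3\big)+\big((\Delta+E_1)\cap N_1\big)\Big)\cap N_2=\mathbb Z(1,0,-1).$$

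Let $X_w=\mathbb Z(w,1,0)$, so that $X_0=E_2$. Then

$$X_{2w}=\Big(\big((X_w+E_3)\cap(\Delta+E_2)\big)+R\Big)\cap N_3,$$

$$X_{w+1}=\Big(\big((X_w+E_3)\cap(\Delta+E_1)\big)+R\Big)\cap N_3,$$

because the inner intersections are $\mathbb Z(w,1,w)$ and $\mathbb Z(w,1,1)$. Each formula uses $X_w$ only once. Hence $X_{s_i}$ has an expression of size $O(1+\log s_i)$.

The set

$$E_2+\sum_{i=1}^n\big(X_{s_i}\cap(\mathbb Z\times\{0,1\}\times\mathbb Z)\big)$$

contains $(T,0,0)$ if and only if some subset of the $s_i$ has sum $T$. The witness read off from the formulas has entries of absolute value at most $\Gamma=\sum_i s_i$. Lemma 1 applies.

For unbounded $K$, we reduce from Exact Cover [8] with ground set $\Lambda$. For a given set $S$ with indicator vector $\mathbf 1_S$,

$$\big(\Delta+\{y:y^\lambda=0\text{ for all }\lambda\in S\}\big)\cap\{y:0\le y\le\mathbf 1_S\}=\{0,\mathbf 1_S\}.$$

The sum of these expressions contains $\mathbf 1$ if and only if an exact cover exists. Lemma 1 applies with $\Gamma=1$. ∎

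## 5. Complexity for SP digraphs

We now turn to SP digraphs. Section 5.1 proves the hardness result, and Section 5.2 gives an approximation algorithm for the general case. Section 5.3 treats a constant number of scenarios. Section 5.4 treats a unique source and single sinks.

### 5.1. Unique source & multiple sinks networks

We first construct and analyze an instance with multiple sources. We then make the source unique and derive the hardness result.

#### 5.1.1. Nested cover instance

**Construction of the nested cover instance.** Let sets $S_1,\dots,S_M$ with union $[N]$ be given, and let $\kappa$ be the least number of them that cover $[N]$. Fix a depth $D\ge1$ and a prime $p$ with $32DMN\le p\le64DMN$. Choose a map $\pi:\mathbb F_p\to[N]$ whose fibers all have size at least $p/(2N)$.

Let $\Omega_i=\mathbb F_p^{2i}$. For $s\ge0$ and $j\in\mathbb F_p$, define

$$\psi_j:\mathbb F_p\times\mathbb F_p^s\to\mathbb F_p^s,\qquad\psi_j(u,w)=w+u\,(j,j^2,\dots,j^s).\tag{2}$$

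The digraph $G_0$ is a *switch*: a fixed arc of cost $0$ in parallel with a free arc of cost $1$. For $i\ge1$, the digraph $G_i$ is a parallel composition of $M$ *branches*. Each branch is a series composition of a free arc of cost $0$, its *gate*, and $p$ copies of $G_{i-1}$ indexed by $j\in\mathbb F_p$.

Every $\omega=(x,u,w)\in\mathbb F_p\times\mathbb F_p\times\Omega_{i-1}=\Omega_i$ *opens* certain gates of $G_i$. It opens the gate of branch $\ell$ if and only if $\pi(x)\in S_\ell$. In copy $j$ of each branch, it opens the gates that $\psi_j(u,w)\in\Omega_{i-1}$ opens.

The nested cover instance has the digraph $G_D$ and the scenarios $\Lambda=\Omega_D\cup\{*\}$, where $*$ opens no gate. Let $r^\lambda$ be $1$ on all fixed arcs and on the gates opened by $\lambda$, and $0$ elsewhere. We set $b^*=\partial r^*$. For $\omega\in\Omega_D$, the balance $b^\omega$ is $\partial r^\omega$, decreased by one at $o$ and increased by one at $q$.

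**Properties of the nested cover instance.** A set $Z$ of switches of $G_i$ *serves* $\omega\in\Omega_i$ if some path from the origin to the target uses only switches in $Z$ and gates opened by $\omega$.

**Lemma 2.** *The optimal value of the nested cover instance is the least size of a set of switches that serves all of $\Omega_D$.*

*Proof.* Let $Z$ serve all of $\Omega_D$. Start from $r$. In every scenario and every switch in $Z$, move the unit from the fixed arc to the free arc. In each scenario $\omega\in\Omega_D$, then subtract one unit along a serving path, using the free arcs of its switches. The result is a robust flow of cost at most $|Z|$.

Conversely, let $f$ be a robust flow, and let $Z$ contain the switches whose fixed arc carries no flow. For $\omega\in\Omega_D$, the function $f^\omega-r^\omega$ is a through-flow of value $-1$. By the path property, it is negative along some $(o,q)$-path. Each arc of this path has $r^\omega=1$ and $f^\omega=0$, so it is an open gate or the fixed arc of a switch in $Z$. Hence $Z$ serves $\omega$.

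The through-flow $f^*-r^*$ is nonnegative on all gates. Every switch is in series with a gate, so by (1) it carries at least one unit of $f^*$. For a switch in $Z$, this unit uses the free arc. Thus $c(f)\ge|Z|$. ∎

**Lemma 3.** *Let $0\le i\le D$. Some set of $(\kappa p)^i$ switches of $G_i$ serves all of $\Omega_i$. Every set that serves at least a fraction $1-\frac1{4N}$ of $\Omega_i$ has at least $(\kappa p/2)^i$ switches.*

*Proof.* We use induction on $i$. Both claims are clear for $i=0$. For the first claim, take the branches of a minimum cover and use the set given by induction in each of their $p$ copies.

For the second claim, let $Z$ serve the stated fraction. Let $W_\ell$ be the set of pairs $(u,w)$ such that, for every $j$, the part of $Z$ in copy $j$ of branch $\ell$ serves $\psi_j(u,w)$. Then $Z$ serves $(x,u,w)$ if and only if $\pi(x)\in S_\ell$ and $(u,w)\in W_\ell$ for some $\ell$. Call branch $\ell$ *heavy* if $W_\ell$ has density at least $1/(2M)$.

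The sets of the heavy branches cover $[N]$. Otherwise, let $e$ be an uncovered element. For each $x\in\pi^{-1}(e)$, less than half of the triples $(x,u,w)$ are served. More than a fraction $1/(4N)$ of $\Omega_i$ is then unserved, a contradiction. So there are at least $\kappa$ heavy branches.

Fix a heavy branch $\ell$. Let $T_j\subseteq\Omega_{i-1}$ be the set not served in its copy $j$, and let $J$ contain the indices for which $T_j$ has density greater than $1/(4N)$. Every pair in $W_\ell$ satisfies $\psi_j(u,w)\notin T_j$ for all $j\in J$. If $J\ne\emptyset$, Lemma 8 in the Appendix with $s=2i-2$ gives

$$\frac1{2M}\le\frac{4Ns}{|J|},\qquad\text{hence}\qquad|J|\le16DMN\le\frac p2.$$

The induction hypothesis therefore applies to at least $p/2$ copies in each heavy branch. ∎

#### 5.1.2. Hardness of approximation

The next lemma simulates additional sources by fixed arcs that are forced to carry flow.

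**Lemma 4.** *Let $\mathcal I$ be an instance on an SP digraph in which every vertex is reachable from $o$ along arcs of cost $0$, and let all balances be at most $\beta$ in absolute value. In time polynomial in $|\mathcal I|$ and $\beta$, one can construct an instance on an SP digraph with a unique source and the same optimal value. All new arcs have cost $0$, and the balances are polynomially bounded in $|V|$ and $\beta$.*

*Proof.* By duplicating scenarios, assume that $\Lambda=[K]$ with $K\ge(\beta+1)|V|$. Take a spanning arborescence rooted at $o$ that consists of arcs of cost $0$. Let $L_v$ be $\beta+1$ times the number of vertices in the subtree of $v$.

Parallel to each tree arc $(u,v)$, add $L_v$ paths $u\,w_{v,i}\,v$ for $i\in[L_v]$. The first arc of each path is fixed, the second is free, and both have cost $0$. Let $r$ be $0$ on the old arcs and $1$ on the new arcs in all scenarios, except that $r^i(w_{v,i},v)=0$. The new balances are $b^\lambda+\partial r^\lambda$.

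At an old vertex $v\ne o$, the outflow of $r^\lambda$ is $L_v-\beta-1$ and the inflow is at least $L_v-1$. Its new balance is therefore nonpositive. The new vertices have balance $0$ or $-1$, and $o$ has positive balance. So $o$ is the unique source.

Adding $r$ turns a robust flow of $\mathcal I$ into one of the new instance with the same cost. Conversely, take a robust flow of the new instance. Because of the demand at $w_{v,i}$ in scenario $i$, the fixed arc $(u,w_{v,i})$ carries some amount $x\ge1$. In every scenario, both arcs of this path carry $x-1$ units more than under $r$. Move these units to the tree arc $(u,v)$. After doing so for all new paths and deleting them, we have a robust flow of $\mathcal I$ with the same cost. ∎

We use the following consequence of the hardness of Set Cover [7, Corollary 1.5]. There is a constant $\gamma>0$ such that, given a set system and an integer $k$, it is NP-hard to distinguish $\kappa\le k$ from $\kappa\ge\gamma k\log n$, where $n=M+N$.

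**Theorem 2.** *Consider the RobT≡ problem on SP digraphs with a unique source, costs in $\{0,1\}$, and polynomially bounded balances. Its decision version is strongly NP-complete. Moreover, no polynomial-time algorithm approximates it within a factor of*

- *(a) $(\log|\mathcal I|)^C$ for any constant $C$, unless P = NP;*
- *(b) $2^{(\log|\mathcal I|)^{1-\varepsilon}}$ for any constant $0<\varepsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$;*
- *(c) $|\mathcal I|^{1/\log\log|\mathcal I|}$, unless ETH fails.*

*Proof.* We may assume that $n$ is large. For a depth $D\le n$, construct the nested cover instance. It has at most $2(2Mp)^D$ arcs and $p^{2D}+1$ scenarios, and its balances are at most $m+1$ in absolute value. Every vertex is reachable from $o$ along arcs of cost $0$.

Lemma 4 yields an instance $\mathcal I$ of the required kind, whose size and construction time are $2^{O(D\log n)}$. By Lemmas 2 and 3,

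$$(\kappa p/2)^D\le\mathrm{OPT}\le(\kappa p)^D.$$

For $D=1$, the question whether $\mathrm{OPT}\le kp$ distinguishes the two cases of Set Cover. This proves strong NP-completeness. In general, an $\alpha$-approximation distinguishes them whenever

$$\log\alpha<D\log\big(\tfrac\gamma2\log n\big).\tag{3}$$

For (a), choose a constant $D>C$. Then $\log\alpha\le C\log\log n+O(1)$, so (3) holds, and the reduction is polynomial.

For (b), choose $D=\lceil(\log n)^{1/\varepsilon}\rceil$. Then $\log|\mathcal I|=O(D^{1+\varepsilon})$ and $\log\alpha=O(D^{1-\varepsilon^2})$. So (3) holds, and the reduction is quasi-polynomial.

For (c), choose $D=\lceil n^\zeta\rceil$ for a constant $0<\zeta<1$. As $x/\log x$ is increasing for $x\ge3$, we have $\log\alpha=O(D/\zeta)$, so (3) holds. The total running time is $2^{O(n^\zeta\log n)}$. Since $\zeta$ is arbitrary and the reduction from 3-Sat to Set Cover is polynomial, this contradicts ETH. ∎

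### 5.2. Multiple sources & multiple sinks networks

In this section, we approximate the problem on SP digraphs without any restriction on the scenarios. The idea is to prescribe a value for every component and to repair mismatches by adding flow along shortest paths.

For a component $H$, let $\delta_H$ be the cost of a shortest $(o_H,q_H)$-path in $H$. Let $\varphi_H$ be the cost of a shortest such path consisting of free arcs, with $\varphi_H=\infty$ if there is none. Both numbers add under series composition and take the minimum under parallel composition. With the convention $\infty\cdot0=0$, define

$$\|x\|_H=\delta_H\|x\|_\infty+\varphi_H\operatorname{osc}(x)\qquad(x\in\mathbb R^\Lambda).$$

This function satisfies the triangle inequality. Moreover,

$$\|x\|_H=\|x\|_{H_1}+\|x\|_{H_2}\ \text{ (series)},\qquad\|x\|_H\le\min\{\|x\|_{H_1},\|x\|_{H_2}\}\ \text{ (parallel)}.\tag{4}$$

Two cheap robust flows are close in this measure, as the following lemma shows.

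**Lemma 5.** *Let $d$ be the difference of two fractional robust flows of cost at most $\tau$. Then every component $H$ satisfies $\delta_H\|d_H\|_\infty\le2\tau$ and $\varphi_H\operatorname{osc}(d_H)\le4\tau$.*

*Proof.* For lengths $\ell:A\to[0,\infty]$, let $\ell_H$ be the length of a shortest $(o_H,q_H)$-path in $H$. Induction on (1) shows that every scalar through-flow $h$ satisfies

$$\ell_H|h_H|\le\sum_{a\in A(H)}\ell(a)|h(a)|.$$

For the first claim, take $\ell=c$ and $h=d^\lambda$. For the second, take $h=d^\lambda-d^\mu$, which vanishes on the fixed arcs, and let $\ell$ be $c$ on free arcs and $\infty$ on fixed arcs. ∎

A *reference* is a function $r:A\to\mathbb Z^\Lambda$ with $\partial r^\lambda=b^\lambda$ for all $\lambda$. It may be negative and need not be constant on fixed arcs. A reference can be computed on a spanning tree of the underlying graph.

**Definition 2 (Plan).** A *plan* for a reference $r$ assigns a vector $y_H\in\mathbb Z^\Lambda$ to each component such that

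- (i) for each arc $a$, the vector $r(a)+y_a$ is nonnegative, and it is constant if $a$ is fixed;
- (ii) $y_H\ge y_{H_1}$ and $y_H\ge y_{H_2}$ for each series composition, and $y_H\ge y_{H_1}+y_{H_2}$ for each parallel composition;
- (iii) $y_G=0$.

The *local cost* of a component in scenario $\lambda$ is

$$\begin{cases}c(a)\,(r^\lambda(a)+y_a^\lambda)&\text{for an arc }a,\\ \|y_H-y_{H_1}\|_{H_1}+\|y_H-y_{H_2}\|_{H_2}&\text{for a series composition }H,\\ \|y_H-y_{H_1}-y_{H_2}\|_H&\text{for a parallel composition }H.\end{cases}$$

The *cost* of the plan is the maximum over $\lambda$ of the sum of all local costs.

**Lemma 6.** *A plan of finite cost can be turned in polynomial time into a robust flow of at most the same cost.*

*Proof.* The value of a through-flow in $H$ can be raised by an integral vector $x\ge0$ with $\|x\|_H<\infty$ as follows. Add $\min_\mu x^\mu$ units along one shortest path in all scenarios. Then add $x^\lambda-\min_\mu x^\mu$ units along a shortest free path in scenario $\lambda$. Such a path exists unless $x$ is constant. Each fixed arc receives the same amount in all scenarios, and each scenario pays at most $\|x\|_H$.

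Start with $h(a)=y_a$ and process the SP tree from the leaves upwards. At a series composition, raise the values of both children to $y_H$. At a parallel composition, raise their combined value to $y_H$. By (iii), the final $h$ is a circulation. By (i), $r+h$ is a robust flow, and it has the claimed cost. ∎

For a reference $r$ and an integer $\tau\ge0$, we obtain a plan from two linear programs. Let $\lfloor x\rceil$ denote a nearest integer to $x$.

**Algorithm 1.**

1. Find a fractional robust flow $r+g$ of cost at most $\tau$.
2. Find a fractional robust flow $r+h$ of cost at most $\tau$ such that, for all components $H$ and scenarios $\lambda,\mu$,
$$h_H^\lambda=\lfloor g_H^\lambda\rceil\ \text{ if }\delta_H>4\tau,\qquad h_H^\lambda-h_H^\mu=\lfloor g_H^\lambda-g_H^\mu\rceil\ \text{ if }\varphi_H>8\tau.$$
3. If either program is infeasible, report failure. Otherwise, apply Lemma 6 to $y_H=\lfloor h_H\rfloor$.

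**Theorem 3.** *On SP digraphs with any number of scenarios, one can decide feasibility of the RobT≡ problem in polynomial time. For a feasible instance, one can compute a robust flow of cost at most $12m\cdot\mathrm{OPT}$ in polynomial time.*

*Proof.* Suppose that $\tau\ge\mathrm{OPT}$, and let $f$ be optimal. Then Step 1 succeeds. By Lemma 5, each number rounded in Step 2 differs by less than $1/2$ from the corresponding integer for $f-r$. Thus $h=f-r$ is feasible in Step 2, and the algorithm succeeds.

Now suppose that the algorithm succeeds for some $\tau$. By (1), the vectors $y_H$ form a plan. The arcs contribute at most $\tau$ to its cost, and the series compositions contribute nothing.

At a parallel composition, the vector $x=y_H-y_{H_1}-y_{H_2}$ lies in $\{0,1\}^\Lambda$. Each of its entries depends only on the fractional parts of the corresponding entries of $h_{H_1}$ and $h_{H_2}$. If $\delta_H>4\tau$, the same holds for both children, so their values are integral and $x=0$. If $\varphi_H>8\tau$, the same holds for both children, so their fractional parts are constant and $\operatorname{osc}(x)=0$. In all cases $\|x\|_H\le12\tau$. We therefore obtain a robust flow of cost at most $\tau+12(m-1)\tau\le12m\tau$.

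If the algorithm fails for $\tau=B\sum_ac(a)$, the instance is infeasible. Otherwise, binary search finds a successful $\tau$ such that either $\tau=0$ or the algorithm fails for $\tau-1$. This value satisfies $\tau\le\mathrm{OPT}$. ∎

### 5.3. Special case of a constant number of scenarios

In this section, we refine the solution of Theorem 3 to an FPTAS. We take that solution as the reference $r$ and set $U=c(r)$, so that $\mathrm{OPT}\le U\le12m\cdot\mathrm{OPT}$. We may assume $U>0$. For $0<\varepsilon\le1$, let

$$Q=\lceil5184m^4/\varepsilon\rceil,\qquad\sigma=1/Q,\qquad\eta=m\sigma\le\tfrac12.$$

We first define a small set of admissible vectors. Let $\Phi$ be the set of integers $i2^j$ with integers $|i|\le2Q$ and $j\ge0$. For $x\in\mathbb Z$, let $\operatorname{up}(x)$ be the least element of $\Phi$ that is at least $x$. Then

$$0\le\operatorname{up}(x)-x\le\sigma|x|.$$

Indeed, $x\in\Phi$ if $|x|\le2Q$. If $Q2^j<|x|\le2Q2^j$, then the next multiple of $2^j$ belongs to $\Phi$.

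For $z\in\mathbb Z^\Lambda$, let $t$ be the point of $[\min z,\max z]$ closest to zero, and define

$$z^\uparrow=\operatorname{up}(t)\mathbf 1+\operatorname{up}(z-t\mathbf 1).$$

Since $|z^\lambda|=|t|+|z^\lambda-t|$ and $|z^\lambda-t|\le\operatorname{osc}(z)$, we have

$$0\le z^\uparrow-z\le\sigma|z|,\qquad\operatorname{osc}(z^\uparrow-z)\le\sigma\operatorname{osc}(z).\tag{5}$$

If $\|z\|_\infty\le B$, then $z^\uparrow$ belongs to the set

$$Y=\{t\mathbf 1+w:\ t\text{ and all }w^\lambda\text{ lie in }\Phi\cap[-2B,2B]\},$$

which has $\big(O(Q\log(2B))\big)^{K+1}$ elements.

The next lemma is the main step. We move an optimal solution slightly towards $r$ by a concave map. This creates enough slack to round every component upwards without violating the inequalities of a plan.

**Lemma 7.** *There is a plan with all vectors in $Y$ whose cost is at most $(1+\varepsilon/2)\,\mathrm{OPT}$.*

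*Proof.* Let $f$ be optimal and $d=f-r$. Each unit path uses at most one arc leaving $o_H$, so $\|d_H\|_\infty\le B$. By Lemma 5, $\|d_H\|_H\le6U$.

For $k\in[m+1]$, define

$$L_k(x)=(1-\eta)x-(m-k+1)\sigma|x|.$$

The function $L_k$ is superadditive, $L_k(x)$ lies between $0$ and $x$, and $L_{k+1}(x)=L_k(x)+\sigma|x|$.

Choose one number $\theta$ uniformly at random from $[0,1/m)$. For a component $H$ with $k$ arcs, set

$$z_H=\lfloor L_k(d_H)+k\theta\mathbf 1\rfloor,\qquad y_H=z_H^\uparrow.$$

As $0\le k\theta<1$, each entry of $z_H$ lies between $0$ and the corresponding entry of $d_H$. Hence $y_H\in Y$, and (5) gives

$$z_H\le y_H\le L_{k+1}(d_H)+k\theta\mathbf 1.\tag{6}$$

*The vectors form a plan for every $\theta$.* We have $L_1(x)=x$ for $x\le0$ and $L_1(x)\ge0$ for $x\ge0$. Thus $y_a\ge\min\{d(a),0\}$, and so $r(a)+y_a\ge\min\{f(a),r(a)\}\ge0$. For a fixed arc, $r(a)$ and $d(a)$ are constant, and therefore $y_a$ is constant. This proves (i). Since $d_G=0$, we also have (iii).

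Let the children of $H$ have $k_1$ and $k_2$ arcs, where $k_1+k_2=k$. As $k_i+1\le k$, inequality (6) yields

$$y_{H_i}\le L_k(d_{H_i})+k_i\theta\mathbf 1.$$

In the series case, each $y_{H_i}$ is thus at most $L_k(d_H)+k\theta\mathbf 1$. In the parallel case, superadditivity gives the same bound for $y_{H_1}+y_{H_2}$. These vectors are integral, so they are at most $z_H\le y_H$. This proves (ii).

*The expected error is small.* For real numbers $u,u'$,

$$\int_0^1\big|\lfloor u+s\rfloor-\lfloor u'+s\rfloor\big|\,ds=|u-u'|.$$

The function $L_k(x)-x$ is non-increasing and $2\eta$-Lipschitz, and $k\theta$ has density at most $m$ on $[0,1)$. Hence the function $e(x)=\lfloor L_k(x)-x+k\theta\rfloor$ is non-increasing and satisfies

$$e(0)=0,\qquad\mathbb E|e(x)-e(x')|\le2m\eta|x-x'|.$$

We have $z_H-d_H=e(d_H)$. By monotonicity, the extreme entries of this vector are $e(\min d_H)$ and $e(\max d_H)$. It follows that

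$$\mathbb E\|z_H-d_H\|_\infty\le4m\eta\|d_H\|_\infty,\qquad\mathbb E\operatorname{osc}(z_H-d_H)\le2m\eta\operatorname{osc}(d_H).$$

Set $\epsilon_H=\|y_H-d_H\|_H$. By (5),

$$\epsilon_H\le\sigma\|z_H\|_H+\|z_H-d_H\|_H\le\sigma\|d_H\|_H+2\|z_H-d_H\|_H.$$

Therefore

$$\mathbb E\,\epsilon_H\le(\sigma+8m\eta)\cdot6U\le54m^2\sigma U.$$

This includes the case $\varphi_H=\infty$, in which $d_H$, $z_H$, and $y_H$ are all constant.

*The cost is small.* The local cost of an arc $a$ in scenario $\lambda$ is at most $c(a)f^\lambda(a)+\epsilon_a$. By (1), (4), and the triangle inequality, the local cost of a composition $H$ is at most $\epsilon_H+\epsilon_{H_1}+\epsilon_{H_2}$. So the plan costs at most $\mathrm{OPT}+2\sum_H\epsilon_H$. Finally,

$$\mathbb E\Big[2\sum_H\epsilon_H\Big]\le216m^3\sigma U\le2592m^4\sigma\,\mathrm{OPT}\le\frac\varepsilon2\,\mathrm{OPT}.$$

Some value of $\theta$ thus gives the required plan. ∎

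Randomness is needed only for this existence statement. The algorithm is deterministic.

**Theorem 4.** *For a feasible RobT≡ instance on an SP digraph with $K$ scenarios and $0<\varepsilon\le1$, a robust flow of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed in time $(|\mathcal I|/\varepsilon)^{O(K)}$. In particular, there is an FPTAS for every constant $K$.*

*Proof.* Round every local cost up to a multiple of $\nu=\varepsilon U/(48m^2)$. This increases the cost of a plan by at most $2m\nu\le\varepsilon\,\mathrm{OPT}/2$. The plan of Lemma 7 then has rounded cost at most $(1+\varepsilon)\,\mathrm{OPT}\le2U$.

For each component $H$, consider the assignments of vectors from $Y$ to the subtree of $H$ that satisfy (i) and (ii). We tabulate all pairs $(y_H,C)$ that they attain, where $C\in\mathbb R^\Lambda$ is the sum of the rounded local costs in the subtree. Local costs are nonnegative, so we discard a pair if an entry of $C$ exceeds $2U$. Each table has at most $|Y|\,(96m^2/\varepsilon+1)^K$ entries.

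The table of $H$ is obtained by trying all $y_H\in Y$ and all pairs of entries of its children. At the root, we select an entry with $y_G=0$ and least $\max_\lambda C^\lambda$, recover its plan, and apply Lemma 6. Since $m$ and $\log(2B)$ are polynomial in $|\mathcal I|$, the running time is as stated. ∎

We close this section by showing that the exponent has the right order. Packing many equations into a few is a standard device; see, for example, [13]. The gadget generalizes [4, Example 1].

**Theorem 5.** *Unless ETH fails, no algorithm computes a $(1+\varepsilon)$-approximation on SP digraphs in time $g(K)\,(|\mathcal I|/\varepsilon)^{o(K)}$ for any function $g$.*

*Proof.* Consider systems of $n$ equations, each requiring that three binary variables sum to one. By the sparsification lemma [10] and the linear-size reduction from 3-Sat [14], ETH implies that they cannot be solved in time $O(2^{\zeta n})$ for some $\zeta>0$. Let $x_1,\dots,x_{n'}$ be the variables, where $n'\le3n$.

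Fix $k$. Split the equations into $k$ groups of size at most $\lceil n/k\rceil$, and add the equations in each group with weights $1,4,4^2,\dots$. No carries occur, so the resulting $k$ equations are equivalent to the system. Write them as $K=2k$ inequalities $\sum_ia_i^\lambda x_i\le t^\lambda$. All coefficients and right-hand sides have absolute value at most $L=4^{\lceil n/k\rceil}$.

For each variable $x_i$, build an SP digraph from a fixed arc $(s,v_0)$ of cost $0$, a free path $v_0v_1\dots v_K$, and free arcs $(s,v_j)$, $j\in[K]$, of cost $L$. Assign the scenarios to $v_1,\dots,v_K$ in non-decreasing order of $a_i^\lambda$. Choose the nonnegative path costs so that the vertex of $\lambda$ has distance $L+a_i^\lambda$ from $v_0$. Scenario $\lambda$ sends one unit from $s$ to its vertex. If the fixed arc carries $x_i\in\{0,1\}$, the least cost of doing so is $L+a_i^\lambda x_i$.

Take one further free arc of cost $1$, over which scenario $\lambda$ sends $L-t^\lambda$ units. Compose all pieces in series, adding the balances at identified vertices. Each piece has total balance zero, so the flows in different pieces are independent. Hence the system is solvable if and only if $\mathrm{OPT}\le(n'+1)L$.

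A $(1+\varepsilon)$-approximation with $1/\varepsilon=(n'+1)L+1$ decides this question. Here $|\mathcal I|/\varepsilon\le4^{n/k}\operatorname{poly}(n,k)$. For a sufficiently large constant $k$, the assumed running time is $O(2^{\zeta n})$, a contradiction. ∎

### 5.4. Special case of unique source and single sinks networks

We finally consider the networks of [4, Theorem 2]. For them, the problem remains only weakly NP-hard, however many scenarios there are.

**Theorem 6.** *On SP digraphs with a unique source and single sinks, the RobT≡ problem is solvable in pseudo-polynomial time, even if the number of scenarios is part of the input.*

*Proof.* Let scenario $\lambda$ send $d^\lambda$ units to the sink $t^\lambda$, and let $d=\min_\lambda d^\lambda$. By Theorem 3, we may assume feasibility. We may also assume that the source is $o$, since the vertices reachable from it induce an SP digraph [4, Appendix D].

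Add a free arc of cost $1+B\sum_ac(a)$ parallel to each fixed arc. No optimal solution uses these arcs, and now every $\varphi_H$ is finite. Call a vertex *common* if all sinks are reachable from it. After appending a free arc at the target, $o$ is common and $q$ is not.

*Decomposition.* Start with $H=G$. As long as $H$ has a common inner vertex, descend to a child as follows.

- In a series composition with a common middle vertex, split off $H_1$ as a *stage* and continue with $H_2$.
- In any other series composition, split off $H_2$ as a *tail* and continue with $H_1$.
- In a parallel composition, continue with a child that has a common inner vertex and split off the other as an *exit*.

Throughout, $o_H$ is common and $q_H$ is not. The final component also counts as an exit. List the stages and exits in the order obtained as $F_1,\dots,F_n$.

For $i<n$, no sink is the origin or an inner vertex of $F_i$, because such a vertex cannot be reached from the common vertex used in that step. Consequently, no exit has a common vertex other than its origin. No tail has a common vertex either. A fixed arc whose head is not common is unused in some scenario and hence in all. So fixed arcs carry flow only in stages.

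Every $(o,t^\lambda)$-path crosses the stages preceding some exit, takes this exit, and afterwards stays in the tails. A path ending at the origin of $F_n$ is regarded as taking $F_n$. The tails form a series composition from the target of $F_n$ to $q$, which passes the targets of the exits in order of decreasing index. Thus the exits available to scenario $\lambda$ are those from some exit $F_{j(\lambda)}$ onwards.

Let $\rho_i$ be the distance along free arcs from the target of exit $F_i$ to $q$. For every available exit, the cheapest free route from its origin through $F_i$ to $t^\lambda$ costs $\varphi_{F_i}+\rho_i+\gamma^\lambda$, where $\gamma^\lambda$ does not depend on $i$. This is trivial if $j(\lambda)=n$. Otherwise, it holds because all these routes pass through the target of $F_{j(\lambda)}$.

For each exit $F_i$, let

$$e_i=\varphi_{F_i}+\rho_i+\sum_{\text{stages }F_\ell,\ \ell<i}\varphi_{F_\ell}.$$

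For each $i\in[n]$, let

$$E_i=\min\{e_\ell:F_\ell\text{ is an exit},\ \ell\ge i\},\qquad g_i=\sum_{\text{stages }F_\ell,\ \ell<i}(\varphi_{F_\ell}-\delta_{F_\ell}).$$

*Reformulation.* We claim that OPT is the minimum of

$$\max_\lambda\Big[d^\lambda\gamma^\lambda+\Big(d^\lambda-\sum_{i\ge j(\lambda)}z_i\Big)E_{j(\lambda)}+\sum_{i\ge j(\lambda)}z_iE_i\Big]-\sum_{i=1}^nz_ig_i\tag{7}$$

over all $z\in\mathbb Z_{\ge0}^n$ with $\sum_iz_i=d$.

Given $z$, send $z_i$ units in every scenario along the same shortest path through the stages preceding $F_i$. In scenario $\lambda$, continue them along free arcs through a best exit of index at least $\max\{i,j(\lambda)\}$. Send the remaining $d^\lambda-d$ units along a shortest free path. This robust flow has cost (7).

Conversely, take a robust flow $f$. Decompose each $f^\lambda$ into unit paths and sort them by decreasing exit index. For $u\in[d]$, let $i_u$ be the least exit index of the $u$-th path over all scenarios. Set $z_i=|\{u:i_u=i\}|$. If $y^\lambda$ units cross stage $F_\ell$ in scenario $\lambda$, then $\min_\lambda y^\lambda=\sum_{i>\ell}z_i$.

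Let $\mu$ attain this minimum. Repeated use of the path property for $f^\lambda-f^\mu$ shows that $f^\lambda$ contains $y^\lambda-y^\mu$ units on free paths through the stage. So scenario $\lambda$ pays at least

$$\varphi_{F_\ell}y^\lambda-(\varphi_{F_\ell}-\delta_{F_\ell})\sum_{i>\ell}z_i$$

in this stage. Summing over the stages and adding the remaining free parts of the paths, scenario $\lambda$ pays at least the sum of $e_i+\gamma^\lambda$ over its paths, where $F_i$ is the exit taken, minus $\sum_iz_ig_i$. For $u\le d$, its $u$-th path has exit index at least $\max\{i_u,j(\lambda)\}$. All its other paths have exit index at least $j(\lambda)$. Hence $c(f)$ is at least (7).

*Dynamic program.* Choose $z_n,z_{n-1},\dots,z_1$ in this order. After $z_i$ is chosen, the state is

$$\Big(\sum_{\ell\ge i}z_\ell,\ \sum_{\ell\ge i}z_\ell E_\ell,\ \sum_{\ell\ge i}z_\ell g_\ell\Big).$$

It determines the bracket in (7) for all scenarios with $j(\lambda)=i$. For each state with first entry at most $d$, store the least possible maximum of the brackets determined so far. There are pseudo-polynomially many states, and the final states with first entry $d$ give the minimum of (7). ∎

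## 6. Conclusion

On SP digraphs, the approximability of the RobT≡ problem depends sharply on the number of scenarios. For a constant number, there is an FPTAS, which is the best possible kind of guarantee in view of the weak NP-hardness shown in [4]. For an unbounded number, the problem is strongly NP-hard and hard to approximate within almost polynomial factors, although feasibility remains polynomial. With a unique source and single sinks, a pseudo-polynomial-time algorithm exists for any number of scenarios. On acyclic digraphs of treewidth two, three scenarios already make feasibility NP-complete.

A gap remains between the lower bound of Theorem 2 and the linear factor of Theorem 3. In particular, we do not know whether the factor $|\mathcal I|^\varepsilon$ is achievable for every $\varepsilon>0$.

## Appendix

We prove the disperser property of the maps (2) by a standard second moment argument.

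**Lemma 8.** *Let $\emptyset\ne J\subseteq\mathbb F_p$, and let each set $T_j\subseteq\mathbb F_p^s$, $j\in J$, have density at least $\alpha>0$. For a uniformly random pair $(u,w)\in\mathbb F_p\times\mathbb F_p^s$,*

$$\Pr\big[\psi_j(u,w)\notin T_j\text{ for all }j\in J\big]\le\frac s{\alpha|J|}.$$

*Proof.* Let $X$ count the indices $j\in J$ with $\psi_j(u,w)\in T_j$. Each $\psi_j(u,w)$ is uniformly distributed. Hence $\mu=\mathbb EX$ is the sum of the densities of the $T_j$, and $\mu\ge\alpha|J|$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. Write the indicator function of $T_j$ as $v\mapsto\sum_{\xi\in\mathbb F_p^s}a_j(\xi)\chi(\xi\cdot v)$. With $P_\xi(j)=\sum_{i=1}^s\xi_ij^i$, we have

$$X-\mu=\sum_{\xi\ne0}\sum_{j\in J}a_j(\xi)\,\chi\big(\xi\cdot w+P_\xi(j)u\big).$$

For $\xi\ne0$, the polynomial $P_\xi$ is nonconstant of degree at most $s$, so it takes each value at most $s$ times. Orthogonality of characters, the Cauchy–Schwarz inequality, and Parseval's identity give

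$$\operatorname{Var}X=\sum_{\xi\ne0}\sum_{t\in\mathbb F_p}\Big|\sum_{j\in J:\,P_\xi(j)=t}a_j(\xi)\Big|^2\le s\sum_{j\in J}\sum_{\xi\ne0}|a_j(\xi)|^2\le s\mu.$$

This also holds for $s=0$, where the sums are empty. By Chebyshev's inequality, $\Pr[X=0]\le s/\mu\le s/(\alpha|J|)$. ∎
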